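# A path-following subgradient extragradient method for bilevel pseudomonotone variational inequalities with a nonmonotone upper level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable pseudomonotone variational inequalities in real Hilbert spaces and select among their solutions with an upper-level operator that need not be monotone or a gradient. This operator is continuous, bounded on bounded sets, and coercive unless the feasible set is bounded. It is also either strongly monotone up to a finite-rank term or, in a separable space, of type $(S)_+$. The lower-level operator is either uniformly continuous with the usual weak lower semicontinuity condition or, in a separable space, merely continuous. We combine adaptive projection steps with a path-following search. The outputs are relatively compact, and their cluster points form a connected set of solutions. They therefore converge in norm whenever the solution set is totally disconnected. Conversely, for every compact $K\subset\mathbb R^d$ that is not totally disconnected, no deterministic method based on evaluations of the lower-level operator converges on all problems whose solution set is a point or a copy of $K$. The results are qualitative, and no rate is claimed.

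**Keywords:** Bilevel variational inequality; Nonmonotone operator; Subgradient extragradient method; Path following; Strong convergence

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space and let $C\subset\mathcal H$ be nonempty, closed and convex. We write $P_C$ for the metric projection, and $\to$ and $\rightharpoonup$ for strong and weak convergence.

**Definition 1.1.** An operator $A$ is called

(i) *$\beta$-strongly monotone*, with $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(ii) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(iii) *of type $(S)_+$* if $x_n\rightharpoonup x$ and $\limsup_n\langle Ax_n,x_n-x\rangle\le0$ imply $x_n\to x$.

Property (iii), due to Browder (see [2]), is a compactness condition. Strongly monotone operators have it, and so does every operator on a finite-dimensional space. A set is *totally disconnected* if it has no connected subset with more than one point. Every finite or countable subset of $\mathcal H$ is totally disconnected.

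Given operators $M$ and $F$, let $\Omega$ be the solution set of the problem

$$\text{find } y^*\in C \text{ with } \langle My^*,z-y^*\rangle\ge0\quad\forall z\in C. \tag{VIP}$$

We are concerned with the bilevel problem

$$\text{find } x^*\in\Omega \text{ with } \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega, \tag{BVIP}$$

whose solution set is denoted by $S$.

Many algorithms for (BVIP) alternate a step for (VIP) with a short step along $-F$, as in Yamada's hybrid steepest descent method [3]. Tan and Cho [1] take as the first step a modified subgradient extragradient step, which builds on [4–6]. Their Theorems 2.1 and 2.2 give strong convergence when $M$ is pseudomonotone, is Lipschitz or uniformly continuous, and satisfies condition (2.1) below. Both theorems require $F$ to be Lipschitz continuous and strongly monotone.

Several works weaken the hypothesis on $F$. Ogura and Yamada [7] treat paramonotone operators in finite dimensions. Samadi and Yousefian [8] allow a monotone upper level and, under weak sharpness, the gradient of a nonconvex function. Khalafi and Boob [9] treat stochastic monotone problems. For nonconvex upper-level objectives, Cao et al. [10] compute points that are stationary in a relaxed sense, and Merchav and Sabach [11] obtain rates over a convex lower level. Shah and Borkar [12] allow a general vector field on an intersection of convex sets, provided that the projected flow has a Lyapunov function. Each of these results uses monotonicity, a potential or a Lyapunov function. Without such structure, steps along $-F$ can be repelled by the only solution (Example 3.1).

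Fixed points of general continuous maps can be computed by the homotopy methods of Eaves [13] and Eaves and Saigal [14], which rest on the continuation principle [15,16]. The role of connected sets in this computation is studied in [17]. Two obstacles arise for (BVIP). The set $\Omega$ can be approximated only with unknown accuracy, and in infinite dimensions the maps involved are not compact. Moreover, solving a sequence of approximate problems separately may produce points that jump between solutions forever.

This leads us to ask when (BVIP) admits a strongly convergent method if $F$ has no monotonicity. We give the following answer.

- Under Assumptions (A1)–(A4) below, which include the hypotheses of both theorems of [1], one method converges strongly to a solution whenever $S$ is totally disconnected (Theorem 2.1). In finite dimensions with $C$ bounded, $F$ may be any continuous operator.
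- If $F$ is strongly monotone up to a term of finite rank $m$, then $S$ is countable for almost every constant perturbation of $F$ from an $m$-dimensional subspace (Corollary 2.2).
- Total disconnectedness is the exact threshold for deterministic methods, in the sense of Theorem 2.2.

We close this section with two known lemmas.

**Lemma 1.1.** (i) (Minty's lemma, see [18].) *If $M$ is continuous and pseudomonotone on $C$, then $\Omega=\{v\in C:\langle Mq,q-v\rangle\ge0\ \forall q\in C\}$. In particular, $\Omega$ is closed and convex.*

(ii) (See [19].) *For $w,d\in\mathcal H$, the function $r(\lambda)=\|w-P_C(w-\lambda d)\|$ is nondecreasing on $(0,\infty)$, and $r(\lambda)/\lambda$ is nonincreasing.*

**Lemma 1.2** (Continuation principle [15,16]). *Let $E$ be a Euclidean space and let $\Phi:E\times[0,N]\to E$ be continuous with $\Phi(\xi,0)=\xi$. Suppose that $\langle\Phi(\xi,t),\xi\rangle>0$ for all $t$ whenever $\|\xi\|$ is large enough. Then $\Phi^{-1}(0)$ has a compact connected subset that contains $(0,0)$ and meets $E\times\{N\}$.*

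## 2. The algorithms and their convergence analysis

We work under the following assumptions.

**(A1)** $\Omega\ne\emptyset$.

**(A2)** One of the following holds.

(a) $M:\mathcal H\to\mathcal H$ is pseudomonotone and uniformly continuous, and
$$\{x_n\}\subset C,\ x_n\rightharpoonup v\quad\Longrightarrow\quad\|Mv\|\le\liminf_n\|Mx_n\|.\tag{2.1}$$

(b) $\mathcal H$ is separable, and $M:C\to\mathcal H$ is pseudomonotone and continuous.

**(A3)** $F:\mathcal H\to\mathcal H$ is continuous and bounded on bounded sets. If $C$ is unbounded, then for each $p\in\Omega$ we have $\langle Fx,x-p\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

**(A4)** One of the following holds.

(a) There are $\beta>0$, $\kappa\ge1$ and an orthogonal projector $Q$ of finite rank $m\ge0$ such that
$$\langle Fx-Fy,x-y\rangle\ge\beta\|x-y\|^2-\kappa\|Q(x-y)\|^2\quad\forall x,y\in\mathcal H.\tag{2.2}$$

(b) $\mathcal H$ is separable and $F$ is of type $(S)_+$.

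We fix $p_0\in\Omega$ for use in the proofs.

### 2.1. The lower-level step

We define maps $T_k:\mathcal H\to\mathcal H$ and $g_k:\mathcal H\to[0,\infty)$ for $k\ge1$.

Under (A2)(a) we use the step of [1, Algorithm 2.2], which does not depend on $k$. Fix $\sigma>0$, $\ell,\mu\in(0,1)$, $\tau\in(0,1/\mu)$ and $\delta\in(0,2\tau)$, and put $\nu=\delta/\tau\in(0,2)$. Given $w$, let $\lambda$ be the largest of the numbers $\sigma,\sigma\ell,\sigma\ell^2,\dots$ for which $y=y(\lambda)=P_C(w-\tau\lambda Mw)$ satisfies
$$\lambda\langle Mw-My,w-y\rangle\le\mu\|w-y\|^2.\tag{2.3}$$
Set $c=w-y-\tau\lambda(Mw-My)$ and $\chi=\langle w-y,c\rangle/\|c\|^2$, with $\chi=0$ if $c=0$. With $\Pi=\{x:\langle w-\tau\lambda Mw-y,x-y\rangle\le0\}$, define
$$T_kw=P_\Pi(w-\delta\lambda\chi My),\qquad g_k(w)=\|w-T_kw-\nu\chi c\|^2+\nu(2-\nu)\chi^2\|c\|^2.$$

Under (A2)(b), take a sequence $\{q_i\}$ dense in $C$, and put $C_0=C$ and $C_i=\{x:\langle Mq_i,x-q_i\rangle\le0\}$. Let $T_kw$ be the projection of $w$ onto the farthest of $C_0,\dots,C_k$, with ties going to the smallest index. Let $g_k(w)=\|w-T_kw\|^2$.

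**Lemma 2.1.** *Under (A1) and (A2), these maps are well defined and have the following properties.*

(T1) $\|T_kw-p\|^2+g_k(w)\le\|w-p\|^2$ *for all $w\in\mathcal H$ and $p\in\Omega$.*

(T2) *If $k_i\to\infty$, $g_{k_i}(w_i)\to0$ and $T_{k_i}w_i\rightharpoonup v$, then $v\in\Omega$.*

**Proof.** Suppose (A2)(b) holds. Lemma 1.1(i) and density give $\Omega=\bigcap_{j\ge0}C_j$, so (T1) is the usual projection inequality. In (T2) we have $w_i\rightharpoonup v$ and $\operatorname{dist}(w_i,C_j)\to0$ for each $j$. Hence $v\in\Omega$.

Suppose (A2)(a) holds. The argument follows [1,6,20]. Write $r(\lambda)=\|w-y(\lambda)\|$. If $\lambda$ violates (2.3), then
$$0<\mu\, r(\lambda)/\lambda<\|Mw-My(\lambda)\|.\tag{2.4}$$
If every trial failed, (2.4) would give first $r(\lambda)\to0$ and then $r(\lambda)/\lambda\to0$. This contradicts $r(\lambda)/\lambda\ge r(\sigma)/\sigma>0$, so the search ends. For the accepted $\lambda$,
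$$\langle c,w-y\rangle\ge(1-\tau\mu)\|w-y\|^2,\tag{2.5}$$
and in particular $\chi\ge0$.

Let $z=T_kw$ and $p\in\Omega\subset\Pi$. The projection inequality gives
$$\|z-p\|^2\le\|w-p\|^2-\|w-z\|^2-2\nu\chi\,\tau\lambda\langle My,z-p\rangle.$$
Since $\langle My,y-p\rangle\ge0$ and $z\in\Pi$,
$$\tau\lambda\langle My,z-p\rangle\ge\tau\lambda\langle My,z-y\rangle\ge\langle c,z-y\rangle=\chi\|c\|^2-\langle c,w-z\rangle.$$
Substituting and completing the square proves (T1).

In (T2), the condition $g_{k_i}(w_i)\to0$ gives $\chi_i\|c_i\|\to0$ and $w_i-T_{k_i}w_i\to0$. Thus $w_i\rightharpoonup v$. The operator $M$ is bounded on bounded sets, so $\{c_i\}$ is bounded. Then (2.5) yields $r_i:=\|w_i-y_i\|\to0$, whence $y_i\rightharpoonup v\in C$.

We also have $r_i/\lambda_i\to0$. This is clear along indices with $\lambda_i=\sigma$. Along the others, the rejected point $y_i'=y(\lambda_i/\ell)$ satisfies $r_i\le\|w_i-y_i'\|\le r_i/\ell$ by Lemma 1.1(ii). Hence (2.4) gives $r_i/\lambda_i\le\|Mw_i-My_i'\|/(\ell\mu)\to0$.

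Fix $q\in C$. The definition of $y_i$ gives $\langle Mw_i,q-y_i\rangle\ge-r_i\|q-y_i\|/(\tau\lambda_i)$. Therefore $\varepsilon_i:=\max\{0,-\langle My_i,q-y_i\rangle\}\to0$. If $Mv=0$, then $v\in\Omega$. Otherwise (2.1) shows that $\tilde q_i=q+\varepsilon_iMy_i/\|My_i\|^2\to q$. Since $\langle My_i,\tilde q_i-y_i\rangle\ge0$, pseudomonotonicity gives $\langle M\tilde q_i,\tilde q_i-y_i\rangle\ge0$. In the limit $\langle Mq,q-v\rangle\ge0$, and Lemma 1.1(i) applies. □

### 2.2. The path-following method

Set $m_0=0$ and $\kappa_0=1$. For $k\ge1$, make the following choices.

- Under (A4)(a), let $e_1,\dots,e_m$ be an orthonormal basis of the range of $Q$, and put $m_k=m$ and $\kappa_k=\kappa$.
- Under (A4)(b), let $\{e_i\}$ be an orthonormal basis of $\mathcal H$, and put $m_k=\min\{k,\dim\mathcal H\}$ and $\kappa_k=k$.

Let $Q_k$ be the orthogonal projector onto $E_k=\operatorname{span}\{e_1,\dots,e_{m_k}\}$, and let $W_k=I+(\kappa_k-1)Q_k$. Let $B_k$ be the closed ball of radius $R_k$ about $0$. If $C$ is bounded, $R_k\ge1$ is a constant with $C\subset B_k$. Otherwise $R_k=k+1$. Finally, put
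$$\eta_k=(k+1)^{-1},\qquad h_k=(k+1)^{-4},\qquad\rho_k=2h_k\sqrt{m_{k+1}}.$$
In all cases,
$$\rho_k\kappa_{k+1}^2R_{k+1}\to0.\tag{2.6}$$

The first algorithm assigns a vector label to a point $\zeta\in\bigcup_jE_j$ at level $k\ge1$.

> **Algorithm 2.1 (Adaptive labelling).**
>
> **Initialization:** Set $x_1=0$.
>
> **Step 1.** For $j=1,2,\dots$, compute
> $$z_j=T_kx_j,\qquad d_j=Fz_j+\kappa_kQ_k(z_j-\zeta),$$
> $$\alpha_j=\frac{\eta_k}{1+\|d_j\|^2},\qquad x_{j+1}=P_{B_k}(z_j-\alpha_jd_j).$$
> Stop at the first $J$ with $\alpha_1+\dots+\alpha_J\ge1/\eta_k$.
>
> **Step 2.** With $\omega_j=\alpha_j/(\alpha_1+\dots+\alpha_J)$, return
> $$\bar z_k(\zeta)=\sum_{j=1}^J\omega_jz_j,\qquad V_k(\zeta)=W_k\big(\zeta-Q_k\bar z_k(\zeta)\big).$$

At level $0$ we set $\bar z_0(\zeta)=0$ and $V_0(\zeta)=\zeta$.

Let $\Gamma_k$ be the set of finite sums $\sum_i\zeta_ie_i$ with all $\zeta_i\in h_k\mathbb Z$. A *cell of layer $k\ge0$* is a set $D\times[k,k+1]$, where $D\subset E_{k+1}$ is a closed cube of side $h_{k+1}$ of the grid $\Gamma_{k+1}\cap E_{k+1}$. If $E_{k+1}=\{0\}$, then $D=\{0\}$. Two distinct cells are *neighbours* if they intersect. Each cell has finitely many neighbours.

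The *stencil* of the cell consists of the pairs $(l,\zeta)$ such that $l\in\{k,k+1\}$, $\zeta\in\Gamma_l\cap E_{k+1}$, and $\zeta$ is within $h_l$ of $D$ in the maximum norm of the coordinates. For these pairs, $\|\zeta-\xi\|\le\rho_k$ for all $\xi\in D$. The cell is *active* if there are weights on its stencil such that
$$\pi_{l,\zeta}\ge0,\qquad\sum\pi_{l,\zeta}=1,\qquad\sum\pi_{l,\zeta}V_l(\zeta)=0.\tag{2.7}$$
This is a finite linear feasibility problem.

> **Algorithm 2.2 (Path-following method for (BVIP)).**
>
> **Initialization:** Start at a cell of layer $0$ containing $(0,0)$. It is active because $V_0(0)=0$. Set $n=1$.
>
> **Step 1.** Take weights satisfying (2.7) for the current cell, and output $u_n=\sum\pi_{l,\zeta}\bar z_l(\zeta)$.
>
> **Step 2.** If the current cell has an active neighbour not yet visited, move to one. Otherwise return to the cell from which the current cell was first entered.
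>
> Increase $n$ by one and go to Step 1.

**Remark 2.1.** Step 2 is a depth-first search, and labels are computed only when needed. No Lipschitz constant or error bound is used. Under (A4)(a), the method uses $Q$ and $\kappa$ but not $\beta$, and the search stays in a space of dimension $m$. This reduction is of Lyapunov–Schmidt type. If $Q=0$, each layer has one cell, and the method becomes a restarted and averaged hybrid steepest descent method. Under (A2)(a), its lower-level step is that of [1].

The next lemma is the standard regret estimate [21], adapted to (T1). It requires no monotonicity.

**Lemma 2.2.** *Under (A1)–(A4), Algorithm 2.1 stops, and $\|z_j\|\le R_k+2\|p_0\|$. For $p\in\Omega\cap B_k$,*
$$\sum_j\omega_j\Big[\langle d_j,z_j-p\rangle+\frac{g_k(x_j)}{2\eta_k}\Big]\le\frac{\eta_k}2(1+\|p\|^2).\tag{2.8}$$

**Proof.** By (T1), $\|z_j-p_0\|\le\|x_j-p_0\|$, which gives the bound on $z_j$. Thus $\{d_j\}$ is bounded, $\{\alpha_j\}$ is bounded away from zero, and the algorithm stops. Using (T1), $\alpha_j\le\eta_k$ and $\alpha_j\|d_j\|^2\le\eta_k$, we obtain
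$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2-\frac{\alpha_j}{\eta_k}g_k(x_j)-2\alpha_j\langle d_j,z_j-p\rangle+\eta_k\alpha_j.$$
Sum over $j$ and divide by $2\sum_j\alpha_j\ge2/\eta_k$. □

**Lemma 2.3.** *Under (A1)–(A4), Algorithm 2.2 produces an infinite sequence of active cells $D_n\times[k_n,k_n+1]$, and $k_n\to\infty$. On the stencils of active cells of layer $k$, we have $\rho_k\max\|V_l(\zeta)\|\to0$ uniformly as $k\to\infty$.*

**Proof.** Put $\Theta_k=\kappa_{k+1}(\rho_k+R_{k+1}+2\|p_0\|)$. Consider an active cell of layer $k$ and a point $\xi\in D$. On its stencil,
$$I\le W_l\le\kappa_{k+1}I,\qquad\|V_l(\zeta)-W_l\xi\|\le\Theta_k.$$
Taking the inner product of the last equation in (2.7) with $\xi$ gives $\|\xi\|\le\Theta_k$. Hence each layer has finitely many active cells, and $\|V_l(\zeta)\|\le(1+\kappa_{k+1})\Theta_k$. The last assertion now follows from (2.6).

Next we show that the starting cell is joined through active neighbours to every layer. Fix $N\ge1$. For $l\le N$, interpolate $V_l$ on $E_N$ by
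$$\widetilde V_l(\xi)=\sum_{\zeta\in\Gamma_l\cap E_N}V_l(\zeta)\prod_{i=1}^{m_N}\max\Big\{0,1-\frac{|\xi_i-\zeta_i|}{h_l}\Big\}.$$
The coefficients are continuous, sum to one and reproduce linear functions. Therefore $\widetilde V_l(\xi)=W_l\xi-b_l(\xi)$, where $b_l:E_N\to E_l$ is bounded and continuous and $b_0=0$. Define
$$\Phi(\xi,t)=(k+1-t)\widetilde V_k(\xi)+(t-k)\widetilde V_{k+1}(\xi),\qquad t\in[k,k+1],\ 0\le k<N.$$
Since $W_l\ge I$, Lemma 1.2 provides a compact connected set $Z$ of zeros that contains $(0,0)$ and reaches $t=N$.

Let $(\xi,t)\in Z$ with $t\in[k,k+1]$. Applying $I-Q_{k+1}$ to $\Phi(\xi,t)=0$ gives $\xi\in E_{k+1}$. The grid points with nonzero coefficient in $\widetilde V_l(\xi)$ then lie in $E_{k+1}$, within $h_l$ of $\xi$ in each coordinate. Thus every cell of layer $k$ containing $(\xi,t)$ is active.

The cells of layers $0,\dots,N-1$ that meet $Z$ form a finite closed cover of $Z$. Since $Z$ is connected, any two of them are joined by a chain of neighbours in this cover. As $N$ is arbitrary, the component of the starting cell in the graph of active cells is infinite.

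A depth-first search can halt only after visiting its whole component, so the search never halts. It enters a cell once by a forward move and at most once by a return from each neighbour. Each active cell is therefore visited finitely often. Each layer has finitely many active cells, so $k_n\to\infty$. □

Choose $\xi_n\in D_n$. Consecutive cells intersect, so
$$\|\xi_{n+1}-\xi_n\|\le\rho_{k_n}+\rho_{k_{n+1}}\to0.\tag{2.9}$$

From now on $n$ is so large that $k_n\ge1$. A *sample* at step $n$ is a tuple $(l,\zeta,x,z)$, where $(l,\zeta)$ belongs to the current stencil and $(x,z)=(x_j,z_j)$ occurs in the run that computes $V_l(\zeta)$. We give this sample the weight $\pi_{l,\zeta}\omega_j$ and write $\mathbb E_n$ for the resulting finite weighted mean. Thus $u_n=\mathbb E_nz$.

**Lemma 2.4.** *Under (A1)–(A4), every $p\in\Omega$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb E_n\Big[\langle Fz,z-p\rangle+\kappa_l\|Q_l(z-\zeta)\|^2+\frac{g_l(x)}{2\eta_{k_n}}\Big]\le0.\tag{2.10}$$

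**Proof.** Write $k=k_n$ and take $n$ so large that $p\in B_k$. Fix $(l,\zeta)$ in the stencil. Since $V_l(\zeta)=\kappa_lQ_l(\zeta-\bar z_l(\zeta))+(I-Q_l)\zeta$,
$$\sum_j\omega_j\kappa_l\langle Q_l(z_j-\zeta),z_j-p\rangle=\sum_j\omega_j\kappa_l\|Q_l(z_j-\zeta)\|^2-\langle V_l(\zeta),\zeta-p\rangle+\langle(I-Q_l)\zeta,\zeta-p\rangle.$$
As $\zeta\in E_{k+1}$, the last term is at least $-\frac14\|(Q_{k+1}-Q_k)p\|^2$. By (2.7),
$$\sum\pi_{l,\zeta}\langle V_l(\zeta),\zeta-p\rangle=\sum\pi_{l,\zeta}\langle V_l(\zeta),\zeta-\xi_n\rangle\le\rho_k\max\|V_l(\zeta)\|.$$
Average (2.8) over the stencil and use $\eta_l\le\eta_k$. The mean in (2.10) is then at most
$$\tfrac12\eta_k(1+\|p\|^2)+\tfrac14\|(Q_{k+1}-Q_k)p\|^2+\rho_k\max\|V_l(\zeta)\|.$$
All three terms tend to zero. □

**Theorem 2.1.** *Suppose that (A1)–(A4) hold. The sequence $\{u_n\}$ generated by Algorithm 2.2 is relatively compact, and its cluster points form a nonempty compact connected subset of $S$. In particular, $\operatorname{dist}(u_n,S)\to0$. If $S$ is totally disconnected, then $\{u_n\}$ converges in norm to a solution of (BVIP).*

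**Proof.** *Step 1: bounds.* For every $p\in\Omega$ and $L\ge0$, there is a constant $b$ such that all samples satisfy
$$\langle Fz,z-p\rangle\ge L\|z\|-b.\tag{2.11}$$
If $C$ is unbounded, this follows from (A3). If $C$ is bounded, it holds because the points $z$ are uniformly bounded by Lemma 2.2.

By (2.10) and (2.11), the sequences $\mathbb E_n\|z\|$ and $\mathbb E_n[\kappa_l\|Q_l(z-\zeta)\|^2]$ are bounded. Hence $\{u_n\}$ is bounded. Moreover,
$$Q_{k_n}(u_n-\xi_n)\to0.\tag{2.12}$$
Indeed, under (A4)(a), equation (2.7) says that $Qu_n=\sum\pi_{l,\zeta}\zeta$, which is within $\rho_{k_n}$ of $\xi_n$. Under (A4)(b),
$$\|Q_{k_n}(u_n-\xi_n)\|\le\mathbb E_n\|Q_l(z-\zeta)\|+\rho_{k_n}\to0,$$
because $\kappa_l\ge k_n$.

In Steps 2–4, we fix a subsequence along which $u_n\rightharpoonup v$.

*Step 2: $v\in\Omega$.* Suppose not, and put $q=P_\Omega v$ and $y=v-q\ne0$. Choose $b_0\ge0$ such that $\langle Fz,z-p_0\rangle\ge-b_0$ for all samples. Then choose $\varepsilon>0$ with $\varepsilon b_0<\|y\|^2$. By (2.10),
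$$\limsup_n\mathbb E_n\Big[\varepsilon\langle Fz,z-p_0\rangle+\frac{\varepsilon g_l(x)}{2\eta_{k_n}}-\langle y,z-q\rangle\Big]\le-\|y\|^2.$$
For each $n$, select a sample at which the bracket is at most its mean. By (2.11) with $L>\|y\|/\varepsilon$, the selected points $z$ are bounded. Consequently $g_l(x)=O(\eta_{k_n})\to0$.

By (T2), any weak cluster point $v'$ of these points belongs to $\Omega$. It also satisfies $\langle y,v'-q\rangle\ge\|y\|^2-\varepsilon b_0>0$. This contradicts $q=P_\Omega v$.

*Step 3: $\mathbb E_n\|z-v\|\to0$.* For each sample put
$$\psi=\langle Fz-Fv,z-v\rangle+\kappa_l\|Q_l(z-\zeta)\|^2.$$
Using (2.10) with $p=v$, together with $\langle Fv,u_n-v\rangle\to0$, we get
$$\limsup_n\mathbb E_n\psi\le0.\tag{2.13}$$

We claim the following. If samples are selected at steps $n_i\to\infty$ of the subsequence so that $\psi\le\|z-v\|/i$, then the selected points $z$ converge to $v$.

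By (2.11), these points are bounded, so $\limsup\psi\le0$. Under (A4)(a), relation (2.12) and the finite rank of $Q$ give $Q(\zeta-v)\to0$. Then (2.2) yields
$$\psi\ge\beta\|z-v\|^2-\kappa\|Q(z-v)\|^2+\kappa\|Q(z-\zeta)\|^2=\beta\|z-v\|^2+o(1),$$
so $z\to v$.

Under (A4)(b), the first term of $\psi$ is bounded and $\kappa_l\to\infty$. Thus $Q_l(z-\zeta)\to0$, and (2.12) gives $Q_{k_{n_i}}(z-u_{n_i})\to0$. Since $Q_k\to I$ pointwise and the sequences are bounded, $z\rightharpoonup v$. Also $\limsup\langle Fz,z-v\rangle\le0$, so property $(S)_+$ gives $z\to v$. The claim is proved.

The claim has two consequences.

(i) The minimum of $\psi$ over the samples at step $n$ has nonnegative lower limit. Otherwise, samples with $\psi$ below a fixed negative number would converge to $v$, although $\psi\ge\langle Fz-Fv,z-v\rangle\to0$.

(ii) For each $\varepsilon>0$ there is $\gamma>0$ such that, for large $n$, all samples with $\|z-v\|\ge\varepsilon$ satisfy $\psi\ge\gamma\|z-v\|$. Otherwise we could select samples as in the claim with $\|z-v\|\ge\varepsilon$.

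Together these give $\mathbb E_n\psi\ge\gamma(\mathbb E_n\|z-v\|-\varepsilon)-o(1)$. By (2.13) and the arbitrariness of $\varepsilon$, we obtain $\mathbb E_n\|z-v\|\to0$. In particular, $u_n\to v$ along the subsequence.

*Step 4: $v\in S$.* Fix $p\in\Omega$. The function $z\mapsto\langle Fz,z-p\rangle$ is continuous, and it is bounded below on the samples by (2.11). By Step 3, the total weight of the samples outside any ball about $v$ tends to zero. Hence, by (2.10),
$$\langle Fv,v-p\rangle\le\liminf_n\mathbb E_n\langle Fz,z-p\rangle\le0.$$
We have shown that $\{u_n\}$ is relatively compact and that all its cluster points lie in $S$.

*Step 5: connectedness.* Suppose that $u_n\to v$ and $u_{n+1}\to v'$ along a subsequence. By (2.9) and (2.12), $Q_jv=Q_jv'$ for every $j$. Under (A4)(b), this gives $v=v'$. Under (A4)(a), the fact that $v,v'\in S$ gives $\langle Fv-Fv',v-v'\rangle\le0$, so (2.2) again gives $v=v'$. Relative compactness now implies $\|u_{n+1}-u_n\|\to0$.

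If the compact cluster set were disconnected, it would split into two nonempty compact parts at distance $3\varepsilon>0$. For large $n$, the point $u_n$ is within $\varepsilon$ of the cluster set and $\|u_{n+1}-u_n\|<\varepsilon$. The sequence would then stay near one part, a contradiction.

Finally, if $S$ is totally disconnected, the cluster set is a single point. A relatively compact sequence with one cluster point converges. □

The first corollary recovers the setting of [1].

**Corollary 2.1.** *Under (A1)–(A4), if (BVIP) has only one solution, then $\{u_n\}$ converges to it in norm. This applies under the hypotheses on $C$, $M$ and $F$ of either Theorem 2.1 or Theorem 2.2 of [1].*

**Proof.** The first assertion follows from Theorem 2.1. The hypotheses of [1] give (A1) and (A2)(a). A strongly monotone Lipschitz operator satisfies (A3), and it satisfies (A4)(a) with $Q=0$. In that case $S$ has only one point. □

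**Corollary 2.2.** *Suppose that (A1)–(A3) and (A4)(a) hold, and let $E$ be the range of $Q$. For Lebesgue-almost every $e\in E$, the problem with upper-level operator $x\mapsto Fx-e$ has at most countably many solutions, and Algorithm 2.2 converges in norm to one of them.*

**Proof.** We may assume $m\ge1$. The operator $A=F+\kappa Q$ is continuous and $\beta$-strongly monotone. For $\xi\in E$, the variational inequality for $A-\xi$ on $\Omega$ therefore has a unique solution $X(\xi)$; see [22, Chapter III]. Adding the inequalities for two values of $\xi$ shows that $X$ is $\beta^{-1}$-Lipschitz. Hence $\Psi(\xi)=\xi-\kappa QX(\xi)$ is a Lipschitz map of $E$ into itself.

If $x$ solves the perturbed problem and $\xi=e+\kappa Qx$, then $x=X(\xi)$ and $\Psi(\xi)=e$. For every ball $B\subset E$, the area formula [23] gives
$$\int_E\#\big(B\cap\Psi^{-1}(e)\big)\,de=\int_B|\det D\Psi|\,d\xi<\infty.$$
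Thus $\Psi^{-1}(e)$ is at most countable for almost every $e$. Subtracting $e$ from $F$ preserves (A3) and (A4)(a), so Theorem 2.1 applies. □

### 2.3. Necessity of total disconnectedness

A *deterministic method* may know $C$ and $F$ completely, and it accesses $M$ through exact evaluations. In round $n$ it names an output $u_n$ and a query point, using the earlier answers. Methods that make finitely many queries between outputs fit this description after their outputs are repeated.

For a nonempty compact set $K\subset\mathbb R^d$, let $\mathcal P(K)$ be the class of problems in $\mathbb R^{d+2}$ with the following properties:

- $C$ is compact and $F$ is Lipschitz continuous;
- $M$ is monotone and uniformly continuous;
- $S$ is a single point or is isometric to $K$.

**Theorem 2.2.** *There is a deterministic method whose outputs converge to a solution of every problem in $\mathcal P(K)$ if and only if $K$ is totally disconnected.*

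**Proof.** Sufficiency follows from Theorem 2.1 with (A2)(a) and (A4)(b). For necessity, let $a\ne b$ lie in the same component of $K$. We use a resisting oracle in the sense of Nemirovski and Yudin [24].

*Step 1: the upper level.* Let $B$ be a closed ball centred at $a$ whose interior contains $\{x:\operatorname{dist}(x,K)\le1\}$. For $i\ge1$, put $U_i=\{x:\operatorname{dist}(x,K)<1/i\}$. Let $y_i=a$ for odd $i$ and $y_i=b$ for even $i$.

The points $a$ and $b$ lie in one component of the open set $U_i$. Hence there is a diffeomorphism $\varphi_i$ of $\mathbb R^d$ that is the identity outside $U_i$ and sends $y_i$ to $a$. Choose $c_i>0$ so that the supremum norm and the Lipschitz constant of $c_i(\varphi_i-a)$ on $B$ are at most $2^{-i}$. Define
$$\vartheta_i(x)=\sum_{j=1}^i2^{-j}\max\{0,\operatorname{dist}(x,K)-1/j\},\qquad G_i(x)=\vartheta_i(x)(x-a)+c_i(\varphi_i(x)-a).$$
Let $G_\infty(x)=\lim_i\vartheta_i(x)(x-a)$.

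On $U_i$ we have $\vartheta_i=0$. Outside $U_i$, the vector $G_i(x)$ is a positive multiple of $x-a$. Thus $y_i$ is the only zero of $G_i$, while the zero set of $G_\infty$ is $K$. All these fields point strictly outward on $\partial B$, so their variational inequalities on $B$ are solved exactly by their zeros.

Define $G$ on $B\times[0,\frac12]$ by $G(\cdot,2^{-i})=G_i$ and $G(\cdot,0)=G_\infty$, interpolating linearly in the second variable. The maps $G_i$ are uniformly Lipschitz on $B$, and $\sup_B\|G_{i+1}-G_i\|=O(2^{-i})$. Hence $G$ is Lipschitz. Set
$$C=B\times[0,\tfrac12]\times[0,1],\qquad F(x,s,t)=(G(x,s),-1,0)\ \text{ on }C,$$
and extend $F$ by composition with $P_C$.

If $\Omega=B\times[0,s^*]\times\{t^*\}$, then every solution has $s=s^*$. Therefore
$$S=\{(y_i,s^*,t^*)\}\ \text{ if } s^*=2^{-i},\qquad S=K\times\{(0,t^*)\}\ \text{ if } s^*=0.\tag{2.14}$$

*Step 2: a modification of convex functions.* Let $f\ge0$ be a convex $C^1$ function on $\mathbb R^2$ whose zero set is a compact rectangle $\Delta$. Suppose that $f$ dominates the squared distance to some compact set. For a closed rectangle $\Delta'\subset\Delta$ and $\varepsilon>0$, put $\phi=\operatorname{dist}(\cdot,\Delta')^2$ and
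$$f_\varepsilon=\max_{0\le\theta\le1}\big\{\theta f+\tfrac12(1-\theta^2)\varepsilon\phi\big\}.$$
Then $f_\varepsilon$ is convex, $f_\varepsilon\ge f$, and the zero set of $f_\varepsilon$ is $\Delta'$.

Outside $\Delta'$, the unique maximizer is $\theta=\min\{1,f/(\varepsilon\phi)\}$, and
$$\nabla f_\varepsilon=\theta\nabla f+\tfrac12(1-\theta^2)\varepsilon\nabla\phi.$$
On $\Delta'$ all three gradients vanish. Thus $f_\varepsilon$ is $C^1$.

The gradients of $f_\varepsilon$ and $f$ differ only on $\{f<\varepsilon\phi\}$. For small $\varepsilon$, this set is bounded and lies in any prescribed neighbourhood of $\Delta$, on which $\nabla f$ can be made small. Consequently $\nabla f_\varepsilon-\nabla f$ has compact support and tends uniformly to zero as $\varepsilon\to0$. For small $\varepsilon$, it also vanishes on any prescribed finite set disjoint from $\Delta$.

*Step 3: the answers.* Fix a deterministic method. Start with $i_0=1$, $I_0=[0,1]$, $\Delta_0=[0,\frac12]\times I_0$ and $f_0=\operatorname{dist}(\cdot,\Delta_0)^2$.

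In round $n$, put $i_n=i_{n-1}+1$ if the $x$-component of $u_n$ is within $\|a-b\|/3$ of $y_{i_{n-1}}$. Otherwise put $i_n=i_{n-1}$. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ of length at most $2^{-n}$ that omits the $t$-component of the current query. Set $\Delta_n=[0,2^{-i_n}]\times I_n$.

The $(s,t)$-components of all earlier queries lie outside $\Delta_{n-1}$. By Step 2, there is a convex $C^1$ function $f_n\ge f_{n-1}$ with zero set $\Delta_n$ such that $\nabla f_n-\nabla f_{n-1}$ has compact support, is bounded by $2^{-n}$, and vanishes at all earlier queries. Answer the current query $(x,s,t)$ with $(0,\nabla f_n(s,t))$.

The functions $f_n$ increase to a convex $C^1$ function $f$, and their gradients converge uniformly. The operator $M(x,s,t)=(0,\nabla f(s,t))$ is monotone and uniformly continuous, and it agrees with every answer given. The zero set of $f$ is
$$\bigcap_n\Delta_n=[0,s^*]\times\{t^*\},\qquad s^*=\lim_n2^{-i_n}.$$
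By (2.14), the resulting problem belongs to $\mathcal P(K)$.

If $i_n$ is eventually equal to some $i$, the outputs eventually stay farther than $\|a-b\|/3$ from the unique solution. If $i_n\to\infty$, their $x$-components come within $\|a-b\|/3$ of each of $a$ and $b$ infinitely often. In neither case do the outputs converge to a solution. □

**Remark 2.2.** We comment on the relation to earlier work and on the limits of these results.

(i) Compared with [1], Theorem 2.1 removes the monotonicity and Lipschitz continuity of $F$ and permits many solutions. In separable spaces, it also removes (2.1) and the uniform continuity of $M$, at the price of using a dense sequence in $C$.

(ii) Following a connected set of approximate zeros is the idea of [13–16]. The contribution here is to make it work when $\Omega$ is implicit and its approximation error is unknown. The labels satisfy only the averaged inequality (2.8), and Steps 2 and 3 of the proof of Theorem 2.1 turn that inequality into strong compactness.

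(iii) Algorithm 2.2 is not the iteration of [1], and Example 3.1 shows why a change is needed. Its work per step grows exponentially with the search dimension, which is $m$ under (A4)(a) and grows with the layer under (A4)(b). Exponential worst-case cost is already unavoidable for Brouwer fixed points computed from function values [25].

## 3. Examples and applications

**Example 3.1.** Let $C=\mathcal H=\mathbb R^2$, $M=0$ and
$$Fx=x-2P_Bx+Jx,$$
where $B$ is the closed unit disc and $J$ is the rotation through $\pi/2$. Assumptions (A1)–(A4) hold. Since $\langle Fx,Jx\rangle=\|x\|^2$, we have $S=\{0\}$, and Algorithm 2.2 converges to $0$.

Without inertia, the algorithms of [1] reduce here to $x_{n+1}=x_n-t_nFx_n$ with $t_n>0$. The identity $\langle x_{n+1},Jx_n\rangle=-t_n\|x_n\|^2$ shows that a run with a nonzero start never reaches $0$. For $x_n\in B$,
$$\|x_{n+1}\|^2=\big((1+t_n)^2+t_n^2\big)\|x_n\|^2.$$
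Hence no such run converges to the solution, whatever the step sizes. The circle $\|x\|=2$ is a periodic orbit of $\dot x=-Fx$, so this flow has no strict Lyapunov function.

**Example 3.2.** Let $\mathcal H=H_0^1((0,\pi);\mathbb R^r)$ with $\|u\|^2=\int_0^\pi|u'|^2$. For a bounded continuous map $\varphi:\mathbb R^r\to\mathbb R^r$, define
$$\langle Fu,v\rangle=\int_0^\pi\big(u'\cdot v'+\varphi(u)\cdot v\big).$$
In general, $F$ is neither monotone nor a gradient. It satisfies (A3), and it is of type $(S)_+$ because $\mathcal H$ embeds compactly in the continuous functions. Thus Theorem 2.1 applies with every continuous pseudomonotone $M$ for which $\Omega\ne\emptyset$.

Suppose in addition that $\varphi$ is $L$-Lipschitz. Choose $N$ with $(N+1)^2>L$, and let $Q$ project onto the first $N$ sine modes of each component. From
$$\|u\|_{L^2}^2\le\|Qu\|^2+(N+1)^{-2}\|u\|^2,$$
we obtain (2.2) with $\beta=1-L/(N+1)^2$ and $\kappa=\max\{1,L\}$. The search then takes place in dimension $rN$. By Corollary 2.2, it converges strongly for almost every forcing term in these modes.

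## 4. Conclusions

Under (A1)–(A4), strong convergence for the bilevel pseudomonotone variational inequality needs no monotonicity, potential or Lyapunov function at the upper level. The proposed method approaches a connected set of solutions, and it converges to one solution when the solution set is totally disconnected. For the finite-dimensional classes $\mathcal P(K)$, this condition is also necessary for any deterministic method to converge on the whole class. Convergence rates and efficient implementations are not addressed here.
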